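\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}_n}
\newcommand{\Feas}{\mathcal{C}}
\newcommand{\bhat}{\widehat{\beta}}
\newcommand{\btil}{\widetilde{\beta}}
\newcommand{\bstar}{\beta^*}
\newcommand{\zhat}{\widehat{z}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inprod}[2]{\langle #1,\, #2\rangle}
\newcommand{\opnorm}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\bf\LARGE Support recovery without a cone condition:\\[4pt]
A short proof of the nonconvex witness theorem}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Loh and Wainwright that, under restricted strong convexity and strict dual feasibility, a nonconvex regularized $M$-estimation program has exactly one stationary point, namely the primal-dual witness. Three elementary inequalities show that at every other feasible point, the objective decreases in the direction of the witness. The proof uses no cone condition, no second-order optimality theory and no preliminary error bound. It also needs fewer hypotheses and fewer samples than the original proof. Its sample size threshold is exact: the statement printed in the 2014 preprint allows a narrow range of constants that miss the threshold, and we show that the statement is false throughout that range.
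\end{abstract}

\section{Introduction}

The Lasso recovers the support of a sparse regression vector only when the design satisfies an incoherence condition~\cite{ZhaYu06,Wai09}. Nonconvex penalties such as SCAD~\cite{FanLi01} and the MCP~\cite{Zha10} avoid this requirement, but the resulting programs may have many stationary points. Much of the theory therefore concerns selected solutions. Zhang and Zhang~\cite{ZhaZha12} identify the global optimum of penalized least squares with the unique sparse local solution, while Fan et al.~\cite{FanEtal14} and Wang et al.~\cite{WanEtal14} analyze the outputs of particular algorithms.

Loh and Wainwright~\cite[Theorem 1]{LohWai14} obtained a result about \emph{all} stationary points, with both the loss and the penalty allowed to be nonconvex. Extending the primal-dual witness (PDW) method~\cite{Wai09}, they showed that the minimizer over the true support is the only stationary point whenever it passes a dual feasibility test. Their support recovery guarantees without incoherence rest on this theorem. Its proof uses six lemmas.\footnote{Lemmas 2--4 and 8--10. All numbering and constants quoted from~\cite{LohWai14}, and all comments on them, refer to the arXiv version of December 2014.} An error bound imported from~\cite{LohWai15} places the witness inside the constraint set. An extension of the second-order conditions of Fletcher and Watson~\cite{FleWat80} shows that it is a local minimum. Any other stationary point is then confined successively to a ball, a cone and the true support, where strict convexity gives uniqueness.

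Later work has adapted the witness construction to robust regression~\cite{Loh17,HerHol20}. Other authors work under different assumptions. Feng and Zhang~\cite{FenZha17} study local solutions of penalized least squares under a restricted eigenvalue condition, and Cao et al.~\cite{CaoEtal18} study a class of directional stationary points. Mei et al.~\cite{MeiEtal16} obtain uniqueness for certain nonconvex losses by controlling restricted Hessians. We know of no earlier simplification of the general theorem.

The main contribution of this paper is a proof of that theorem in about half a page. We compare the slopes of the objective at the two ends of the segment joining the witness to an arbitrary feasible point. Such a comparison is the standard route to uniqueness for monotone variational inequalities, and it also appears in Lemma 3 of~\cite{LohWai14}. The idea of paying for the restricted strong convexity tolerance with the slack in dual feasibility comes from Lemma 4 of that paper, where it yields a cone condition. Our new step is to charge to the slack only the part of the tolerance that involves coordinates off the support. That part cancels completely, and what remains is dominated by the curvature. Stationarity, support containment and uniqueness then come from one calculation.

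The calculation also shows that the printed statement needs a correction. Its sample size condition is weaker than those used in its proof, and is insufficient when the concavity of the penalty is very close to the curvature of the loss. We prove the statement for every choice of constants for which it is true, and give a counterexample for each remaining choice.

Section~\ref{SecSetup} fixes the setting. Section~\ref{SecMain} states the results and compares them with those of~\cite{LohWai14}. The main proof is in Appendix~\ref{AppMain}. The counterexample and the corollaries are treated in Appendices~\ref{AppSharp} and~\ref{AppCor}, on which the main proof does not depend.

\paragraph{Notation:} Given $v\in\real^p$ and $S\subseteq\{1,\dots,p\}$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. We identify it with an element of $\real^S$ when convenient. The $\ell_\infty$-operator norm of a matrix is $\opnorm{\cdot}_\infty$. The one-sided directional derivative of a function $f$ is $f'(\beta;v):=\lim_{t\downarrow0}\{f(\beta+tv)-f(\beta)\}/t$.

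\section{Problem formulation}
\label{SecSetup}

This section recalls the framework of~\cite{LohWai14}. All of our arguments are deterministic.

\subsection{Regularized $M$-estimators}

Let $\Omega\subseteq\real^p$ be open and convex, let $\Loss:\Omega\to\real$ be differentiable, and let $\lambda,R>0$. We study the program
\begin{equation}
\label{EqnProgram}
\min_{\beta\in\Feas}\ \phi(\beta),\qquad
\phi(\beta):=\Loss(\beta)+\rho_\lambda(\beta),\qquad
\Feas:=\{\beta\in\Omega:\|\beta\|_1\le R\},
\end{equation}
where $\rho_\lambda(\beta)=\sum_{j=1}^p\rho_\lambda(\beta_j)$. The target $\bstar\in\Omega$ is the minimizer of the expected loss. Its support $S$ has at most $k$ elements, where $1\le k\le p$.

\subsection{Class of regularizers}

For $\mu\ge0$, the function $\rho_\lambda:\real\to\real$ is called \emph{$\mu$-amenable} if it has the following properties:
\begin{enumerate}
\item[(i)] It is even, vanishes at zero, is differentiable away from zero, and has $\lim_{t\downarrow0}\rho_\lambda'(t)=\lambda$.
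\item[(ii)] It becomes convex after adding $\frac{\mu}{2}t^2$.
\item[(iii)] On $(0,\infty)$, it is nondecreasing and $\rho_\lambda(t)/t$ is nonincreasing.
\end{enumerate}
It is \emph{$(\mu,\gamma)$-amenable}, for $\gamma>0$, if moreover $\rho'_\lambda$ vanishes on $[\gamma\lambda,\infty)$.

By (ii), the regularizer is continuous and has directional derivatives everywhere. By (i) and the mean value theorem,
\begin{equation}
\label{EqnKink}
\rho_\lambda'(0;v)=\lambda|v|\qquad\text{for all }v\in\real.
\end{equation}
Property (iii) gives $0\le\rho_\lambda'(t)\le\rho_\lambda(t)/t\le\lambda$ for $t>0$, so $\rho_\lambda$ is $\lambda$-Lipschitz. The main proof does not use (iii).

A point $\btil\in\Feas$ is \emph{stationary} if $\phi'(\btil;\beta-\btil)\ge0$ for all $\beta\in\Feas$. In~\cite{LohWai14}, the contribution of the penalty to this derivative is written as a limit of derivatives along the segment. The two definitions agree, by (ii) and the right-continuity of the right derivative of a convex function.

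\subsection{Restricted strong convexity}

Fix $\alpha_1,\alpha_2>0$ and $\tau_1,\tau_2\ge0$, and abbreviate
\[
\eps:=\tau_1\frac{\log p}{n}.
\]
The loss is \emph{$(\alpha,\tau)$-RSC} if, whenever $\beta$ and $\beta+\Delta$ lie in $\Omega$,
\begin{subequations}
\begin{align}
\label{EqnRSCa}
\inprod{\nabla\Loss(\beta+\Delta)-\nabla\Loss(\beta)}{\Delta}
&\ge\alpha_1\|\Delta\|_2^2-\eps\|\Delta\|_1^2
&&\text{if }\|\Delta\|_2\le1,\\
\label{EqnRSCb}
\inprod{\nabla\Loss(\beta+\Delta)-\nabla\Loss(\beta)}{\Delta}
&\ge\alpha_2\|\Delta\|_2-\tau_2\sqrt{\tfrac{\log p}{n}}\,\|\Delta\|_1
&&\text{if }\|\Delta\|_2\ge1.
\end{align}
\end{subequations}

\subsection{Primal-dual witness construction}

The primal output of the construction is a solution of the restricted program,
\begin{equation}
\label{EqnRestricted}
\bhat\in\arg\min\{\phi(\beta):\beta\in\Feas,\ \supp(\beta)\subseteq S\}.
\end{equation}
A solution exists by compactness if $\Omega=\real^p$. For general $\Omega$, as in~\cite{LohWai14}, its existence is part of any hypothesis on the output of the construction.

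Let $q_\lambda(t):=\lambda|t|-\rho_\lambda(t)$. By equation~\eqref{EqnKink}, this function is differentiable, with $q_\lambda'(0)=0$. The dual output $\zhat$ is determined by $\nabla\Loss(\bhat)-\nabla q_\lambda(\bhat)+\lambda\zhat=0$. In particular,
\begin{equation}
\label{EqnDual}
\lambda\zhat_{S^c}=-\nabla\Loss(\bhat)_{S^c}.
\end{equation}
The \emph{strict dual feasibility} hypothesis of~\cite{LohWai14} is that
\begin{equation}
\label{EqnSDF}
\|\zhat_{S^c}\|_\infty\le1-\delta
\qquad\text{for some }\delta\in\Big[\frac{4R\eps}{\lambda},\,1\Big].
\end{equation}

\section{Main results and consequences}
\label{SecMain}

We first state the uniqueness theorem under the hypotheses that its proof uses. We then return to the formulation in~\cite{LohWai14}.

\subsection{Main result}

\begin{theorem}[Uniqueness of the witness]
\label{ThmMain}
Let $\Loss$ satisfy inequality~\eqref{EqnRSCa}, and let $\rho_\lambda$ be $\mu$-amenable with $\mu\in[0,\alpha_1)$. Assume strict dual feasibility~\eqref{EqnSDF} and
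\begin{equation}
\label{EqnSample}
n>\frac{\tau_1}{\alpha_1-\mu}\,k\log p,
\end{equation}
so that $\kappa:=\alpha_1-\mu-k\eps$ is positive. Then $\bhat$ is the unique stationary point of the program~\eqref{EqnProgram}. Moreover,
\begin{equation}
\label{EqnDescent}
\phi'(\beta;\bhat-\beta)\le-\kappa\|\beta-\bhat\|_2^2\qquad\text{for all }\beta\in\Feas.
\end{equation}
\end{theorem}

\noindent The proof is given in Appendix~\ref{AppMain}.

\paragraph{Remark:} The witness is also the global minimum. To see this, apply inequality~\eqref{EqnDescent} at the points $\bhat+t(\beta-\bhat)$, for $t\in(0,1]$. It says that the continuous function $t\mapsto\phi(\bhat+t(\beta-\bhat))$ has left derivative at least $\kappa t\|\beta-\bhat\|_2^2$. Hence $\phi(\beta)\ge\phi(\bhat)+\frac{\kappa}{2}\|\beta-\bhat\|_2^2$.

\subsection{Comparison with the original statement}

Theorem 1 of~\cite{LohWai14} asserts that $\bhat$ is the unique stationary point under the following hypotheses, which we call (LW). The loss is $(\alpha,\tau)$-RSC, the regularizer is $\mu$-amenable with $\mu\in[0,\alpha_1)$, condition~\eqref{EqnSDF} holds, and
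\begin{subequations}
\label{EqnLW}
\begin{gather}
\label{EqnLambda}
2\max\Big\{\|\nabla\Loss(\bstar)\|_\infty,\ \alpha_2\sqrt{\tfrac{\log k}{n}}\Big\}
\le\lambda\le\sqrt{\frac{(2\alpha_1-\mu)\alpha_2}{56k}},\\
\label{EqnRadius}
\max\Big\{2\|\bstar\|_1,\ \frac{60k\lambda}{2\alpha_1-\mu}\Big\}
\le R\le\min\Big\{\frac{\alpha_2}{8\lambda},\ \frac{\alpha_2}{\tau_2}\sqrt{\frac{n}{\log p}}\Big\},\\
\label{EqnPrinted}
n\ge\frac{2\tau_1}{2\alpha_1-\mu}\,k\log p.
\end{gather}
\end{subequations}
Theorem~\ref{ThmMain} dispenses with conditions~\eqref{EqnRSCb}, \eqref{EqnLambda} and~\eqref{EqnRadius}, so only the sample sizes need to be compared.

Although the bound~\eqref{EqnPrinted} is the one stated in~\cite{LohWai14}, the proof there assumes, at the end of its Appendix A.3, that
\[
n\ge2\Big(\frac4\delta+2\Big)^2\frac{\tau_1}{\alpha_1-\mu}\,k\log p.
\]
This is at least $72$ times the threshold~\eqref{EqnSample}, so Theorem~\ref{ThmMain} contains the result established by that proof. As for the printed statement, conditions~\eqref{EqnSDF} and~\eqref{EqnRadius} give
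\begin{equation}
\label{EqnAuto}
k\eps\le\frac{k\lambda}{4R}\le\frac{2\alpha_1-\mu}{240}.
\end{equation}
The right side is less than $\alpha_1-\mu$ when $\mu<\frac{238}{239}\alpha_1$. For such $\mu$, then, (LW) implies the bound~\eqref{EqnSample}, and Theorem~\ref{ThmMain} gives the statement exactly as printed. For larger $\mu$ the bound~\eqref{EqnSample} can fail under (LW). Our second theorem shows that whenever it does, the printed statement is false.

\begin{theorem}[Exactness of the threshold]
\label{ThmSharp}
Fix constants $n,p,k,\alpha_1,\alpha_2,\tau_1,\tau_2,\mu,\lambda,R,\delta$ that obey all the inequalities in \textup{(LW)} not involving $\Loss$, $\bstar$ or $\zhat$. If the bound~\eqref{EqnSample} fails, then there are a smooth convex loss and an MCP regularizer that satisfy \textup{(LW)} with these constants, and for which the program~\eqref{EqnProgram} has infinitely many global minima.
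\end{theorem}

\noindent The construction is in Appendix~\ref{AppSharp}. Such constants do exist. For any $p\ge2$, one may take $k=\tau_1=\tau_2=\mu=\lambda=\delta=1$, $\alpha_1=1.001$, $\alpha_2=480$, $R=60$ and $n=\lceil500\log p\rceil$.

\subsection{Interiority and $\ell_\infty$-bounds}

The construction in~\cite{LohWai14} includes a check that the side constraint is inactive at $\bhat$. Theorem~\ref{ThmMain} holds whether or not this is so. The check is needed for the $\ell_\infty$-bounds, however, and this is where the conditions on $\lambda$ and $R$ enter.

\begin{corollary}
\label{CorInterior}
Under \textup{(LW)} and the bound~\eqref{EqnSample}, the unique stationary point satisfies $\|\bhat\|_1<R$, and $\zhat\in\partial\|\bhat\|_1$.
\end{corollary}

For completeness, we also recover Theorem 2 of~\cite{LohWai14}. Its deduction from interiority follows that paper.

\begin{corollary}
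\label{CorInfty}
In the setting of Corollary~\ref{CorInterior}, let $\Loss$ be twice continuously differentiable, and put $\Qhat:=\int_0^1\nabla^2\Loss(\bstar+t(\bhat-\bstar))\,dt$. Then $\Qhat_{SS}$ is invertible. With $A:=\|\Qhat_{SS}^{-1}\nabla\Loss(\bstar)_S\|_\infty$ and $B:=\opnorm{\Qhat_{SS}^{-1}}_\infty$, the following hold:
\begin{enumerate}
\item[(a)] $\|\bhat-\bstar\|_\infty\le A+\lambda B$.
\item[(b)] If $\rho_\lambda$ is $(\mu,\gamma)$-amenable and $\min_{j\in S}|\bstar_j|\ge A+\lambda(B+\gamma)$, then $\|\bhat-\bstar\|_\infty\le A$. Furthermore, $\bhat$ is the oracle estimator, that is, the minimizer of $\Loss$ over vectors supported on $S$.
\end{enumerate}
\end{corollary}

\noindent Both corollaries are proved in Appendix~\ref{AppCor}.

\section{Discussion}

We have shown that the nonconvex witness theorem follows from a first-order calculation on a single segment. The calculation explains both quantitative hypotheses. The margin $4R\eps$ in dual feasibility pays for the tolerance off the support, and the curvature $\alpha_1-\mu$ pays for the remaining amount $k\eps$ on it. Verifying restricted strong convexity and dual feasibility in a given statistical model is a separate task, which we have not revisited.

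Our proof uses inequality~\eqref{EqnRSCa} at base points along the segment, as the definition in~\cite{LohWai14} permits. If the RSC inequalities are known only at the base point $\bhat$, uniqueness still follows by restoring the localization step of that paper. For a stationary point $\bhat+\nu$, the two stationarity conditions and the Lipschitz property give $\inprod{\nabla\Loss(\bhat+\nu)-\nabla\Loss(\bhat)}{\nu}\le2\lambda\|\nu\|_1$. Inequality~\eqref{EqnRSCb} then forces $\|\nu\|_2\le1$, provided that $2R(2\lambda+\tau_2\sqrt{(\log p)/n})\le\alpha_2$, and the argument below applies to this point with $m=1$.

\appendix

\section{Proof of Theorem~\ref{ThmMain}}
\label{AppMain}

Fix any $\beta\in\Feas$, and let $\nu:=\beta-\bhat$.

\paragraph{Slope at the witness:}
For small $t>0$, the point $\bhat+t\nu_S=(1-t)\bhat+t\beta_S$ is feasible for the restricted program~\eqref{EqnRestricted}, because $\|\beta_S\|_1\le R$ and $\Omega$ is open. Hence $\phi'(\bhat;\nu_S)\ge0$. The regularizer is separable and $\bhat$ vanishes on $S^c$, so relations~\eqref{EqnKink}, \eqref{EqnDual} and~\eqref{EqnSDF} give
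\begin{equation}
\label{EqnOne}
\phi'(\bhat;\nu)
=\phi'(\bhat;\nu_S)-\lambda\inprod{\zhat_{S^c}}{\nu_{S^c}}+\lambda\|\nu_{S^c}\|_1
\ge4R\eps\|\nu_{S^c}\|_1.
\end{equation}
Since $\beta$ is arbitrary, $\bhat$ is stationary.

\paragraph{Change of slope along the segment:}
Cut the segment from $\bhat$ to $\beta$ into $m$ equal pieces of length at most one. Applying inequality~\eqref{EqnRSCa} to each piece with $\Delta=\nu/m$, summing, and multiplying by $m$, we obtain
\begin{equation}
\label{EqnGlobal}
\inprod{\nabla\Loss(\beta)-\nabla\Loss(\bhat)}{\nu}\ge\alpha_1\|\nu\|_2^2-\eps\|\nu\|_1^2.
\end{equation}
The convex function $h:=\rho_\lambda+\frac\mu2\|\cdot\|_2^2$ satisfies $h'(\bhat;\nu)\le h(\beta)-h(\bhat)\le-h'(\beta;-\nu)$. Since $\phi=\Loss-\frac\mu2\|\cdot\|_2^2+h$, it follows that
\begin{equation}
\label{EqnTwo}
\phi'(\bhat;\nu)+\phi'(\beta;-\nu)\le\eps\|\nu\|_1^2-(\alpha_1-\mu)\|\nu\|_2^2.
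\end{equation}

\paragraph{Splitting the tolerance:}
We have $\|\nu_S\|_1\le\|\nu\|_1\le2R$ and $\|\nu_S\|_1\le\sqrt k\,\|\nu\|_2$, so
\begin{equation}
\label{EqnThree}
\|\nu\|_1^2=\|\nu_S\|_1^2+\big(\|\nu\|_1+\|\nu_S\|_1\big)\|\nu_{S^c}\|_1
\le k\|\nu\|_2^2+4R\|\nu_{S^c}\|_1.
\end{equation}
Insert this bound into inequality~\eqref{EqnTwo} and subtract inequality~\eqref{EqnOne}. The terms in $\|\nu_{S^c}\|_1$ cancel, leaving
\[
\phi'(\beta;\bhat-\beta)\le-(\alpha_1-\mu-k\eps)\|\nu\|_2^2.
\]
This is inequality~\eqref{EqnDescent}. Its right side is negative unless $\beta=\bhat$, so no other feasible point is stationary. \qed

\section{Proof of Theorem~\ref{ThmSharp}}
\label{AppSharp}

We build a loss whose curvature along one segment exactly cancels the concavity of the MCP. By assumption, $k\eps\ge\alpha_1-\mu$, so inequality~\eqref{EqnAuto} gives $\mu\ge\frac{238}{239}\alpha_1>0$. Take $\Omega=\real^p$ and $S=\{1,\dots,k\}$, let $\mathbf 1_S$ be the indicator vector of $S$, and set
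\[
\bstar:=\frac\lambda\mu\mathbf 1_S,\qquad u:=\frac{\mathbf 1_S}{\sqrt k},\qquad
P:=I-uu^T,\qquad M:=\max\{\alpha_1,2\alpha_2\}.
\]
Choose a smooth function $g:\real\to\real$ with $g(0)=g'(0)=0$ and $\mu\le g''\le M$, such that $g''=\mu$ on $[-\frac18,\frac18]$ and $g''=M$ outside $[-\frac14,\frac14]$. Define
\[
\Loss(\beta):=g\big(\inprod{u}{\beta-\bstar}\big)+\frac M2\|P(\beta-\bstar)\|_2^2,
\qquad
\rho_\lambda(t):=\frac{\lambda^2}{2\mu}-\frac\mu2\Big(\frac\lambda\mu-|t|\Big)_+^2.
\]
This regularizer is the MCP with concavity $\mu$, and it is $\mu$-amenable.

\paragraph{Verifying the hypotheses:}
The loss is nonrandom and has unique minimizer $\bstar$. We have $\nabla\Loss(\bstar)=0$ and $2\|\bstar\|_1=2k\lambda/\mu\le30k\lambda/\alpha_1\le R$, so the conditions~\eqref{EqnLW} hold. If $\beta$ is supported on $S$, then so is $\nabla\Loss(\beta)$. Hence $\zhat_{S^c}=0$ for every restricted minimizer, and condition~\eqref{EqnSDF} holds.

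For restricted strong convexity, write $s:=\inprod{u}{\Delta}$, so that $s^2\le\|\Delta\|_1^2/k$. For some interval $J$ of length $|s|$,
\[
E:=\inprod{\nabla\Loss(\beta+\Delta)-\nabla\Loss(\beta)}{\Delta}
=M\|P\Delta\|_2^2+|s|\int_Jg''.
\]
Since $M\ge\alpha_1$ and $g''\ge\mu$, we have
\[
E\ge\alpha_1\|\Delta\|_2^2-(\alpha_1-\mu)s^2\ge\alpha_1\|\Delta\|_2^2-\eps\|\Delta\|_1^2,
\]
which gives inequality~\eqref{EqnRSCa}. Also $\int_Jg''\ge M(|s|-\frac12)$. For $\|\Delta\|_2\ge1$, this yields
\[
E\ge M\|\Delta\|_2^2-\tfrac M2|s|\ge\tfrac M2\|\Delta\|_2\ge\alpha_2\|\Delta\|_2,
\]
which gives inequality~\eqref{EqnRSCb}.

\paragraph{A segment of minima:}
For every $\beta$, we have $\Loss(\beta)\ge\frac\mu2\|\beta-\bstar\|_2^2$. Furthermore, $\rho_\lambda(\beta_j)\ge\frac{\lambda^2}{2\mu}-\frac\mu2(\beta_j-\bstar_j)^2$ for $j\in S$, and $\rho_\lambda(\beta_j)\ge0$ for $j\notin S$. Thus $\phi(\beta)\ge\frac{k\lambda^2}{2\mu}$. Equality holds at each of the feasible points $\bstar-tu$ with $0\le t\le\min\{\frac18,\sqrt k\,\lambda/\mu\}$. \qed

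\section{Proofs of corollaries in Section~\ref{SecMain}}
\label{AppCor}

\subsection{Proof of Corollary~\ref{CorInterior}}

The vector $\bstar$ is feasible, and $\nu:=\bstar-\bhat$ is supported on $S$. Stationarity of $\bhat$ and the Lipschitz property of $\rho_\lambda$ give $-\inprod{\nabla\Loss(\bhat)}{\nu}\le\lambda\|\nu\|_1$. Combining this with inequality~\eqref{EqnGlobal} and the bound $\|\nabla\Loss(\bstar)\|_\infty\le\lambda/2$, we find that
\[
\Big(\frac{\alpha_1}{k}-\eps\Big)\|\nu\|_1^2
\le\inprod{\nabla\Loss(\bstar)-\nabla\Loss(\bhat)}{\nu}
\le\frac{3\lambda}{2}\|\nu\|_1.
\]
Inequality~\eqref{EqnAuto} implies $k\eps\le\alpha_1/2$, so $\|\nu\|_1\le3k\lambda/\alpha_1\le R/10$, by condition~\eqref{EqnRadius}. Therefore $\|\bhat\|_1\le R/2+R/10<R$.

Since $\bhat$ is an interior stationary point, $\phi'(\bhat;v)\ge0$ for every $v\in\real^p$. In view of the decomposition $\phi=(\Loss-q_\lambda)+\lambda\|\cdot\|_1$, this says that $\inprod{\zhat}{v}$ never exceeds the derivative of $\|\cdot\|_1$ at $\bhat$ in the direction $v$. That is, $\zhat\in\partial\|\bhat\|_1$. \qed

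\subsection{Proof of Corollary~\ref{CorInfty}}

Taking $\Delta=tv_S$ in inequality~\eqref{EqnRSCa}, dividing by $t^2$ and letting $t\to0$ shows that $(\nabla^2\Loss)_{SS}\succeq(\alpha_1-k\eps)I\succ0$ on $\Omega$. Hence $\Qhat_{SS}$ is invertible, and $\Loss$ is strictly convex on $\Omega\cap\real^S$. Integrating the Hessian from $\bstar$ to $\bhat$ gives
\begin{equation}
\label{EqnLinear}
(\bhat-\bstar)_S=\Qhat_{SS}^{-1}\big(\nabla\Loss(\bhat)_S-\nabla\Loss(\bstar)_S\big).
\end{equation}
By Corollary~\ref{CorInterior}, we have $\phi'(\bhat;\pm e_j)\ge0$ for each coordinate vector $e_j$. The Lipschitz property then gives $\|\nabla\Loss(\bhat)\|_\infty\le\lambda$, and part (a) follows from equation~\eqref{EqnLinear}.

Under the assumptions of part (b), part (a) gives $|\bhat_j|\ge\gamma\lambda$ for all $j\in S$. The penalty has zero derivative at these values, so $\nabla\Loss(\bhat)_S=0$. Equation~\eqref{EqnLinear} now gives the sharper bound, and strict convexity identifies $\bhat$ as the oracle estimator. \qed

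\end{document}
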